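# A Short Proof of the Average Error Formula for Differentially Private Histograms on Complete Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qardaji, Yang, and Li computed the mean squared error, averaged over all range queries, of a private histogram built on a complete $b$-ary tree, with equal privacy budget at each level and no constrained inference. We give a bijective proof of their result, in which a count of pairs and triples of siblings replaces their nested summation. The proof yields the error exactly, and corrects the remainder term in the published statement. The same count gives an exact formula for incomplete trees filled from the left. It also gives the asymptotic error of complete hierarchies in any fixed dimension.

## 1. INTRODUCTION

Range queries are a standard test of a differentially private histogram. If each of the $N$ bins is perturbed separately, the average squared error grows linearly in $N$. Hay et al. [7] reduced the error to polylogarithmic by also perturbing the counts of larger intervals, arranged in a tree.

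Qardaji, Yang, and Li [8] determined how this error depends on the branching factor $b$ and the height $h$. Their main formula [8, Proposition 1], which underlies the recommendation $b\approx16$, gives the average error as

$$\frac{N}{N+1}\left((b-1)h^3-\frac{2(b+1)h^2}{3}+R\right)\frac{2}{\epsilon^2}, \tag{1}$$

where $R$ is a small remainder. The formula concerns equal budgets and no constrained inference, and its proof assumes a complete tree, that is, $N=b^h$. That proof expresses the number of queries using each node as a difference of two products that depend on the node's position. It then expands a double sum of these expressions over parents and children.

We observe that the positions need not be introduced. If a query is described by the two points just outside it, then the uses of a node's children correspond directly to pairs and triples of those children.

This paper makes three contributions, all for equal budgets and without constrained inference. First, we prove (1) for all $b\ge2$, $h\ge1$ and $N=b^h$, with $R$ given exactly. The only sum evaluated is a geometric series. The remainder is $\Theta(bh^3/N)$, so the $O(bh/N)$ printed in [8] lacks a factor of $h^2$. Second, we treat every $N\geq 2$, for trees filled from the left, and show that the second term of (1) can fail when the tree is incomplete. Finally, we derive the multi-dimensional estimates of [8] for complete hierarchies in fixed dimension, restoring a factor of $h^2$ in one of them.

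Section 2 fixes the model. Section 3 treats one dimension, with the main proof in Section 3.2, and Section 4 treats higher dimensions. Section 5 covers earlier work, and Section 6 concludes.

## 2. PROBLEM DEFINITION

### 2.1 Differential Privacy

**DEFINITION 1** ($\epsilon$-DIFFERENTIAL PRIVACY [5]). *A mechanism $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]$ for all events $S$ and all datasets $D,D'$ that differ by inserting or deleting one tuple.*

Suppose each tuple contributes to $h$ of the released counts. Adding independent Laplace noise of scale $h/\epsilon$ to every count then satisfies this definition [5]. The noise has mean zero and variance $h^2\mathsf{V_u}$, where $\mathsf{V_u}=2/\epsilon^2$.

### 2.2 Problem Definition

In one dimension the bins are $1,\dots,N$, with $N\ge2$. A *query* is a nonempty interval of bins, so there are $N(N+1)/2$ queries. For a method $\mathcal M$, let $\mathsf{V_{Avg}}[\mathcal M]$ be the expected squared error of its answer to a uniformly random query.

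The *guards* of the query $[i,j]$ are the positions $i-1$ and $j+1$. They lie in $\{0,\dots,N+1\}$. Any two of these $N+2$ positions with at least one bin between them are the guards of exactly one query.

## 3. THE ONE DIMENSIONAL CASE

### 3.1 The Flat Method: $\mathbf F$

The flat method sums the noisy bins of the query, each of variance $\mathsf{V_u}$. A query together with one of its bins is a set of three positions: guard, bin, guard. The average length of a query is therefore

$$\binom{N+2}{3}\Big/\binom{N+1}{2}=\frac{N+2}{3},$$

and $\mathsf{V_{Avg}}[\mathbf F]=\frac{N+2}{3}\mathsf{V_u}$. We next apply this way of counting to the children of a node.

### 3.2 The Hierarchical Method: $\mathbf{H_b}$

Let $b\ge2$ and $h=\lceil\log_bN\rceil$. The nodes at level $\ell$, for $1\le\ell\le h+1$, are obtained by cutting $[1,N]$ from the left into intervals of length $b^{\ell-1}$. If $N\ne b^h$, the last interval may be shorter. Every node except the root receives independent noise of variance $h^2\mathsf{V_u}$.

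The method partitions a query into as few non-root nodes as possible and adds their noisy counts. The full query $[1,N]$ uses the children of the root. Any other query $r$ uses the nodes that lie in $r$ while their parents do not. These nodes partition $r$, and every node contained in $r$ lies within one of them, so no partition is smaller.

Let $T$ be the number of nodes used, summed over all queries. Since variances add,

$$\mathsf{V_{Avg}}[\mathbf{H_b}]=\frac{2T}{N(N+1)}\,h^2\mathsf{V_u}. \tag{2}$$

**PROPOSITION 1.** *Let $b\ge2$, $h\ge1$ and $N=b^h$. Then*

$$\mathsf{V_{Avg}}[\mathbf{H_b}]=\frac{N}{N+1}\left((b-1)h^3-\frac{2(b+1)h^2}{3}+R\right)\mathsf{V_u},$$

*where*

$$R=\frac{2h^2}{N}\left((b-1)h+\frac{b+1}{3}+\frac bN\right).$$

**PROOF.** Fix a node $p$ whose $b$ children have length $s$. We count the pairs $(r,v)$ in which the query $r$ contains the child $v$ of $p$ but does not contain $p$. Equivalently, the guards of $r$ lie on opposite sides of $v$, and at least one guard lies in $p$.

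- *Both guards lie in $p$.* Choose three children. The middle one is $v$, and each of the other two holds a guard. This gives $\binom b3s^2$ pairs.
- *Exactly one guard lies in $p$.* Choose the outside guard among the $N+2-bs$ positions not in $p$, and choose two children. The child nearer to that guard is $v$, and the farther child holds the other guard. This gives $(N+2-bs)\binom b2s$ pairs.

Since $\binom b3=\binom b2\frac{b-2}{3}$, the two cases total

$$F(b,s):=\binom b2\,s\left(N+2-\frac{2(b+1)s}{3}\right). \tag{3}$$

There are $N/(bs)$ such nodes $p$. Apart from the full query, the nodes of length $s$ are therefore used

$$\frac N2\,(b-1)\left(N+2-\frac{2(b+1)s}{3}\right) \tag{4}$$

times. Sum over $s=1,b,\dots,b^{h-1}$, using $(b-1)\sum s=N-1$, and add $b$ for the full query:

$$T=\frac N2\left((b-1)h(N+2)-\frac{2(b+1)(N-1)}{3}\right)+b.$$

Substituting into (2) gives the claim. □

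**Comparison with the published statement.** Expression (4) is the level count in [8, Equation (2)], obtained there by expanding the double sum. The final statements differ in two details.

First, $b/2\le b-1$, $(b+1)/3\le b/2$ and $b/N\le1$ give

$$bh^3/N\le R\le3bh^3/N.$$

The bound $O(bh/N)$ stated in [8] is thus correct for the average number of nodes, but it must be multiplied by $h^2$ along with the main terms. Second, the count in [8] omits the $b$ nodes used by the full query. Neither point affects the two main terms or the choice of branching factor drawn from them.

### 3.3 Incomplete Trees

The proof of (3) used only that $p$ is a union of consecutive blocks of equal length. So let $P\subseteq[1,N]$ be a union of $k\geq 0$ consecutive blocks of length $s$. Then $F(k,s)$, defined by (3) with $k$ in place of $b$, counts the pairs $(r,v)$ in which $r$ contains the block $v$ but does not contain $P$. This suffices to handle every $N$.

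**PROPOSITION 2.** *Let $b,N\ge2$, and take the tree of Section 3.2. For each $s\in\{1,b,\dots,b^{h-1}\}$, write $N=qbs+ks+t$ with integers $q\geq 0$, $0\le k<b$ and $0\le t<s$. Then (2) holds with*

$$T=\left\lceil\frac{N}{b^{h-1}}\right\rceil+\sum_s\Big(qF(b,s)+F(k,s)+kt(qbs+1)+ks\,\mathbf 1_{t>0}\Big). \tag{5}$$

*In particular, $\mathsf{V_{Avg}}[\mathbf{H_b}]=\big((b-1)h^3+O(bh^2)\big)\mathsf{V_u}$, with an absolute implied constant.*

**PROOF.** The first term of (5) accounts for the full query. For the other queries, consider the level with block length $s$. Its $q$ complete parents contribute $qF(b,s)$. The remaining parent, if there is one, has $k$ children of length $s$, with union $P$, followed by a short child of length $t$ if $t>0$. Its children are used in three ways.

- A child in $P$ is used and the query does not contain $P$. This gives $F(k,s)$ uses.
- A child in $P$ is used and the query contains $P$. The left guard lies in $\{0,\dots,qbs\}$ and the right guard lies in the short child. This gives $k(qbs+1)t$ uses.
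- The short child is used. The left guard lies in $P$ and the right guard is $N+1$. This gives $ks$ uses if $t>0$.

This proves (5). Below level $h$ we have $bs<N$ and $qbs=N-O(bs)$, so the summand is $(b-1)N^2/2+O(b^2sN)$. On these levels the values of $bs$ sum to less than $2N$. Level $h$ contributes at most $b$ nodes per query. Hence $T=(b-1)hN^2/2+O(bN^2)$, and the estimate follows from (2) and $h\le N$. □

The second term of (1) does not extend to all $N$. Fix $b$, take $N=b^{h-1}+1$, and let $h\to\infty$. Queries properly contained in $[1,N-1]$ use the same nodes as in the complete tree of height $h-1$. The other queries form an $O(1/N)$ fraction, and each uses at most $2b$ nodes per level, because at most two parents per level contain a guard. By Proposition 1, the average number of nodes is

$$(b-1)(h-1)-\frac{2(b+1)}{3}+o(1).$$

The two main terms of (1) therefore overstate the error by $(b-1+o(1))h^2\mathsf{V_u}$.

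### 3.4 Checking the Analysis against Published Values

The table compares our formulas with the values that [8, Table 1] obtained by counting over all queries, for $\epsilon=1$. The last two rows are incomplete trees.

| $N$ | $b$ | $T$ | Equation (2) | Value in [8] |
|---|---|---|---|---|
| 16 | 2 | 338 | 79.53 | 79.53 |
| 32 | 2 | 1,730 | 163.83 | 163.83 |
| 256 | 16 | 620,816 | 150.98 | 150.98 |
| 512 | 23 | 3,637,333 | 221.57 | 221.57 |
| 2048 | 46 | 121,650,125 | 463.83 | 463.83 |

## 4. THE EFFECT OF DIMENSIONALITY

Now let the domain be $[1,n]^d$, with $n=b^h$ and $N=n^d$. A node at level $\ell$ is a product of $d$ one-dimensional nodes at level $\ell$. A random query is a product of $d$ independent uniform intervals. As before, it is answered from the maximal non-root nodes that it contains, each of variance $h^2\mathsf{V_u}$.

**PROPOSITION 3.** *Fix $d\ge2$, and let $n=b^h$. Uniformly in $b\ge2$ and $h\ge1$,*

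$$\mathsf{V_{Avg}}[\mathbf{H_b}]=\Theta\big(b\,n^{d-1}h^2\big)\mathsf{V_u}.$$

*If $b$ is also fixed and $h\to\infty$, then*

$$\mathsf{V_{Avg}}[\mathbf{H_b}]=(1+o(1))\,\frac{d\,b^{d-1}}{b^{d-2}+\dots+1}\left(\frac n3\right)^{d-1}h^2\,\mathsf{V_u}.$$

**PROOF.** Write $s=b^{\ell-1}$ for $1\le\ell\le h$. For a random one-dimensional query on $n$ bins, let $\mu_\ell$ be the mean number of level-$\ell$ nodes that it uses. Let $a_\ell$ be the mean total length of the level-$\ell$ nodes that it contains, and put $a_{h+1}=0$.

In any dimension, the level-$\ell$ nodes contained in a query cover the same region as the nodes it uses at levels $\ell$ and above. Thus $a_\ell-a_{\ell+1}=s\mu_\ell$. In $d$ dimensions this region is a product of $d$ independent one-dimensional regions, so its mean volume is $a_\ell^d$. The mean number of nodes used is therefore

$$\sum_{\ell=1}^h\frac{a_\ell^d-a_{\ell+1}^d}{s^d}=\sum_{\ell=1}^h\frac{\mu_\ell}{s^{d-1}}\sum_{i=0}^{d-1}a_\ell^{\,i}\,a_{\ell+1}^{\,d-1-i}. \tag{6}$$

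Divide (6) by $n^{d-1}$. Since $\mu_\ell\le2b$ and $a_\ell\le n$, the $\ell$-th term is at most $2bd/s^{d-1}$, and the sum is at most $4bd$. By (4) and $b\le n$, we have $\mu_1\ge(b-1)/3$. By Section 3.1, $a_1=(n+2)/3$. So the first term is at least $(b-1)/3^d$, which proves the first claim.

Now fix $b$ and $\ell$, and let $h\to\infty$. By (4), $\mu_\ell\to b-1$. The level-$\ell$ nodes inside an interval miss fewer than $2s$ of its bins, so $a_\ell/n\to1/3$, and likewise $a_{\ell+1}/n\to1/3$. The $\ell$-th normalized term thus tends to $d(b-1)/(3s)^{d-1}$. The bound $2bd/s^{d-1}$ is summable over $\ell$, so by dominated convergence the normalized sum tends to

$$\frac{d(b-1)}{3^{d-1}}\cdot\frac{b^{d-1}}{b^{d-1}-1}.$$

Multiplying by $n^{d-1}h^2\mathsf{V_u}$ proves the second claim. □

For complete hierarchies and fixed $d$, this gives Propositions 5 and 6 of [8]. The expression printed in the latter counts nodes, and needs the variance factor $h^2$ included here.

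## 5. RELATED WORK

The hierarchical method is due to Hay et al. [7], who bounded its error by $O(h^3/\epsilon^2)$ for binary trees. They also introduced constrained inference, which this paper does not analyze.

The closest work is that of Qardaji, Yang, and Li [8]. The two main terms of (1), the level count (4), and the constant in Proposition 3 all appear there. They also explain the leading term informally, by assigning about $(b-1)/2$ nodes per level to each end of a query. The second case of our count can be read as an exact form of that explanation. Theirs is the only earlier proof of (1) that we know.

Andersson et al. [1, Lemma 8] compute the exact average error for prefix queries by averaging base-$b$ digits. A prefix has only one free endpoint, so the interaction between two endpoints, which produces the second term of (1), does not arise. Cormode, Kulkarni, and Srivastava [3, Theorem 4.5] average over all ranges in the local model, and obtain an approximate upper bound from worst-case node counts.

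Decomposing an interval along two boundary paths is classical in range searching [2]. Describing the interval by the two positions just outside it is a folklore convention for bottom-up ("zkw") segment trees. Our contribution is the count of sibling pairs and triples that this convention makes possible.

In higher dimensions, Cormode et al. [4] bound the number of nodes that a query uses at each level of a private spatial decomposition. Faloutsos, Jagadish, and Manolopoulos [6] give a closed form for the average number of quadtree blocks in a hyperrectangle. Taking products across dimensions and differences between levels, as in (6), is in the spirit of their formula, and we do not claim that step as new.

## 6. CONCLUSION

For a complete tree with equal budgets and no constrained inference, the average error formula of Qardaji, Yang, and Li follows from two cases. A parent containing both guards is handled by choosing three children, and a parent containing one guard by choosing two. Neither count depends on where the parent lies, so a geometric series finishes the proof and gives the remainder exactly.

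## 7. REFERENCES

[1] J. D. Andersson, R. Pagh, T. A. Steiner, and S. Torkamani. Count on your elders: Laplace vs Gaussian noise. arXiv:2408.07021, 2024.

[2] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars. *Computational Geometry: Algorithms and Applications*, 3rd edition, Chapter 5. Springer, 2008.

[3] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. arXiv:1812.10942, 2018.

[4] G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, and T. Yu. Differentially private spatial decompositions. In *ICDE*, pages 20–31, 2012.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

[6] C. Faloutsos, H. V. Jagadish, and Y. Manolopoulos. Analysis of the $n$-dimensional quadtree decomposition for arbitrary hyperrectangles. *IEEE Transactions on Knowledge and Data Engineering*, 9(3):373–383, 1997.

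[7] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 3:1021–1032, 2010.

[8] W. Qardaji, W. Yang, and N. Li. Understanding hierarchical methods for differentially private histograms. *PVLDB*, 6(14):1954–1965, 2013.
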